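# A short proof of the Birgé–Massart risk bound for Gaussian model selection

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the main theorem of Birgé and Massart (*Probab. Theory Relat. Fields* **138**, 33–73 (2007)), which bounds the risk of penalized least squares estimators for penalties arbitrarily close to the minimal one. We compute one exponential moment per model, at a scale adapted to the weight of that model, and apply Jensen's inequality to the sum. No deviation inequality is needed, and the existence of the estimator follows from the same inequality as its risk bound. The whole range of parameters and all the constants are preserved, while the sum $\Sigma$ of the weights is replaced by $\log(1+\Sigma)$. The argument also applies to Rademacher errors, with the Gaussian constants.

**Keywords** Model selection · Penalized least squares · Minimal penalty · Oracle inequality · Exponential moments

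**Mathematics Subject Classification (2020)** Primary 62G05 · Secondary 62J05

## 1 Introduction

We work in the Gaussian framework of Birgé and Massart [7, 8]. Let $\mathbf H$ be a real Hilbert space with norm $\|\cdot\|$ and distance $d$, and let $\mathbb S$ be a linear subspace of $\mathbf H$. An unknown $s\in\mathbf H$ is to be estimated from

$$Y(t)=\langle s,t\rangle+\varepsilon Z(t),\qquad t\in\mathbb S. \tag{1}$$

Here $\varepsilon>0$ is known, and $Z$ is a centered Gaussian process, linear in $t$, with $\mathbb E[Z(t)Z(u)]=\langle t,u\rangle$.

### 1.1 Model selection by penalized least squares

Let $\{S_m,\ m\in\mathcal M\}$ be a nonempty, finite or countable family of linear subspaces of $\mathbb S$, with finite dimensions $D_m\ge0$. The space $\{0\}$, if present, is listed once. Write $\hat s_m$ for the minimizer over $S_m$ of $\gamma(t)=\|t\|^2-2Y(t)$. Given a nonnegative function $\operatorname{pen}$ on $\mathcal M$, the penalized estimator is $\tilde s=\hat s_{\hat m}$, where

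$$\hat m\in\operatorname*{argmin}_{m\in\mathcal M}\{\gamma(\hat s_m)+\operatorname{pen}(m)\}. \tag{2}$$

The richness of the family is described by weights $L_m\ge0$ such that

$$\Sigma=\sum_{\{m\,\mid\, D_m>0\}}e^{-L_mD_m}<+\infty. \tag{3}$$

Theorem 1 of [8] bounds the risk of $\tilde s$ when, apart from finitely many models, the penalty is at least

$$Q_m=\varepsilon^2D_m\left(\kappa+2(2-\theta)\sqrt{L_m}+2\theta^{-1}L_m\right),\qquad 0<\theta<1,\quad \kappa>2-\theta. \tag{4}$$

Both ends of this range matter. As $\theta$ and $\kappa$ tend to one, $Q_m$ approaches the minimal penalty $\varepsilon^2D_m(1+2\sqrt{L_m}+2L_m)$. As $\theta$ tends to zero, the leading constant of the bound tends to one, which yields the asymptotic efficiency of Mallows' $C_p$. Our purpose is to shorten the proof without giving up any part of this range.

### 1.2 Some remarks about earlier proofs

The only proof of the full statement that we know is the one in [8]. It first establishes the existence of $\hat m$ by a separate probabilistic argument. It then writes the loss as the criterion plus a fluctuation and bounds the Laplace transform of the fluctuation. An inversion lemma taken from [6] turns this bound into a deviation inequality. A union bound is applied at every confidence level, the level is separated from the dimension by means of an auxiliary parameter, and the resulting tail is integrated.

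Several related bounds have other proofs. Those of Birgé and Massart [7], Massart [13, Chap. 4] and Giraud [10, Chap. 2] rest on the Gaussian concentration inequality and do not give the constants of [8]. Arlot [1] treats finite collections and penalties proportional to the dimension, also through concentration inequalities. For an unknown variance, Baraud, Giraud and Huet [2] bound the remainder by a series of expected positive parts of chi-square type variables, which must then be evaluated.

Bounding a maximum by a sum of exponentials and applying Jensen's inequality is a classical way to avoid tail bounds; see Boucheron, Lugosi and Massart [9, Sect. 2.5]. In combination with a condition like (3), it is standard in the literature on minimum description length that followed Barron and Cover [3]; see Barron, Huang, Li and Luo [4]. Bellec [5, Sect. 3] uses it for the aggregation of affine estimators in Gaussian noise. In these arguments all the exponentials have the same scale.

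### 1.3 Choosing a scale for each model

With a common scale, the moment bound that we need forces $\kappa>2$, as shown in Sect. 3.3. This excludes both the minimal penalty and Mallows' $C_p$. We therefore give each model of positive dimension its own scale, which for $\varepsilon=1$ is

$$\tau_m=\frac2\theta+\frac{(2-\theta)^2}{\kappa+\theta-2+(2-\theta)\sqrt{L_m}}.$$

Without the term $\kappa+\theta-2$, this is the choice that Chernoff's method would suggest for a deviation of probability $e^{-L_mD_m}$. That term keeps the scales bounded, and their upper bound is exactly the constant in the remainder of the theorem.

The decomposition of the loss is borrowed from [8], and the elementary bound on the chi-square Laplace transform is the one used there and by Laurent and Massart [12]. Our contribution is the choice of scales and the resulting inequality (12), which replaces all the other steps described in Sect. 1.2.

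Section 2 states the result and compares it with the original. Section 3 contains the proofs, which rely only on the Laplace transforms of the normal and chi-square distributions and on Jensen's inequality.

## 2 The risk bound and an extension

**Theorem 1** *Let the weights satisfy (3), let $Q_m$ be given by (4), and assume that*

$$\rho=\sup_{m\in\mathcal M}\{Q_m-\operatorname{pen}(m)\}<+\infty.$$

*Then the minimum in (2) is almost surely attained and, for any measurable choice of $\hat m$,*

$$
\begin{aligned}
(1-\theta)\,\mathbb E\left[\|s-\tilde s\|^2\right]\le{}&\inf_{m\in\mathcal M}\left\{d^2(s,S_m)+\operatorname{pen}(m)-\varepsilon^2D_m\right\}+\rho\\
&+\varepsilon^2\left[\frac{(2-\theta)^2}{\kappa+\theta-2}+\frac2\theta\right]\log(1+\Sigma).
\end{aligned}\tag{5}
$$

*For $\kappa=2$ and $\operatorname{pen}(m)=Q_m$, this reads*

$$
\begin{aligned}
(1-\theta)\,\mathbb E\left[\|s-\tilde s\|^2\right]\le{}&\inf_{m\in\mathcal M}\left\{d^2(s,S_m)+\varepsilon^2D_m\left[1+2(2-\theta)\sqrt{L_m}+2\theta^{-1}L_m\right]\right\}\\
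&+\varepsilon^2\theta^{-1}\left[(2-\theta)^2+2\right]\log(1+\Sigma).
\end{aligned}\tag{6}
$$

The proof is given in Sect. 3.1.

*Remarks* i) In [8] one assumes that $\operatorname{pen}(m)\ge Q_m$ outside a finite set $\overline{\mathcal M}$, and the bound contains $\sup_{m\in\overline{\mathcal M}}\{Q_m-\operatorname{pen}(m)\}$. This term must be read as zero when $\overline{\mathcal M}$ is empty or the supremum is negative, since otherwise one heavily penalized model could make the bound negative. It is therefore finite and at least $\rho$. As $\log(1+\Sigma)\le\Sigma$, inequalities (5) and (6) imply inequalities (15) and (17) of [8].

ii) The sum (3) omits the model $\{0\}$, whereas the union bound (53) of [8] runs over all models. When $\{0\}$ belongs to the family, that argument as printed gives $1+\Sigma$ in place of $\Sigma$. Theorem 1 shows that the bound stated in [8] does hold in this case.

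iii) Listing $\{0\}$ only once is harmless. Among several copies only a least penalized one matters, and if no copy is least penalized, the criterion need not have a minimum.

The proof uses the Gaussian assumption so little that it also gives the following result.

**Proposition 1** *Let $\mathbf H=\mathbb S=\mathbb R^n$ and $Z(t)=\langle t,\xi\rangle$, where $\xi$ is a centered random vector with identity covariance such that $\mathbb E[e^{\langle t,\xi\rangle}]\le e^{\|t\|^2/2}$ for all $t$. Then Theorem 1 holds without change.*

This covers independent Rademacher errors, because $\cosh x\le e^{x^2/2}$. For such errors, Massart and Rivoirard [14, Theorem 6] derive a risk bound from concentration of product measures, under the condition $\operatorname{pen}(m)\ge K\varepsilon^2D_m(1+2\sqrt{2L_m})^2$ with $K>1$. The coefficient of $\varepsilon^2L_mD_m$ must then exceed 8, while Proposition 1 allows any coefficient larger than 2.

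## 3 Proofs

### 3.1 Proof of Theorem 1

Dividing $s$ and $Y$ by $\varepsilon$ and the penalty by $\varepsilon^2$, we may take $\varepsilon=1$. We may also assume that $Z(s)$ is defined. Indeed, if $s\notin\mathbb S$, let $\bar s$ be its projection on the closure of $\mathbb S$ and define $Z(\bar s)$ as an $L^2$ limit. Then set $Z(s)=Z(\bar s)+\|s-\bar s\|g$, with $g$ an independent standard normal variable, and extend $Z$ by linearity. Throughout, $a=2-\theta$.

*The loss and the criterion.* Let $s_m$ be the projection of $s$ on $S_m$ and $d_m=\|s-s_m\|$. If $(\varphi_j)$ is an orthonormal basis of $S_m$, then $\hat s_m=s_m+\sum_jZ(\varphi_j)\varphi_j$. With $V_m=\sum_jZ(\varphi_j)^2$, we get

$$\|s-\hat s_m\|^2=d_m^2+V_m,\qquad \gamma(\hat s_m)=-\|\hat s_m\|^2=-\|s_m\|^2-2Z(s_m)-V_m.$$

Adding $\|s\|^2+2Z(s)$ to the criterion shows that (2) amounts to minimizing

$$R_m=d_m^2-V_m+2Z(s-s_m)+\operatorname{pen}(m),\qquad\text{where}\quad \mathbb E[R_m]=d_m^2+\operatorname{pen}(m)-D_m. \tag{7}$$

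Since $Q_m-\operatorname{pen}(m)\le\rho$,

$$(1-\theta)\|s-\hat s_m\|^2\le R_m+\rho+\Delta_m,\qquad\text{with}\quad\Delta_m=aV_m-2Z(s-s_m)-\theta d_m^2-Q_m. \tag{8}$$

*One exponential moment.* As $s-s_m$ is orthogonal to $S_m$, the variables $V_m\sim\chi^2(D_m)$ and $Z(s-s_m)\sim\mathcal N(0,d_m^2)$ are independent. Hence, for $\tau>2a$,

$$\tau\log\mathbb E\left[e^{\Delta_m/\tau}\right]=-\frac{\tau D_m}2\log\left(1-\frac{2a}\tau\right)+\left(\frac2\tau-\theta\right)d_m^2-Q_m. \tag{9}$$

Comparing power series gives $-\log(1-x)\le x+x^2/[2(1-x)]$ on $[0,1)$, so the first term on the right is at most $D_m[a+a^2/(\tau-2a)]$. Now set

$$W_m=e^{\Delta_m/\tau_m},\qquad \tau_m=\frac2\theta+h_m,\qquad h_m=\frac{a^2}{\kappa-a+a\sqrt{L_m}}\,\mathbb 1_{\{D_m>0\}}. \tag{10}$$

Since $a\theta=1-(1-\theta)^2<1$, we have $\tau_m-2a>h_m\ge0$. Thus (9) applies with $\tau=\tau_m$, and the coefficient of $d_m^2$ is nonpositive. If $D_m>0$, it follows that

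$$\tau_m\left(\log\mathbb E[W_m]+L_mD_m\right)\le D_m\left[a+\frac{a^2}{h_m}+h_mL_m+\frac{2L_m}\theta\right]-Q_m\le0,$$

because $a+a^2/h_m=\kappa+a\sqrt{L_m}$ and $h_mL_m\le a\sqrt{L_m}$. If $D_m=0$, the right-hand side of (9) vanishes. In both cases,

$$\mathbb E[W_m]\le e^{-L_mD_m}. \tag{11}$$

*Summing over the models.* Let $W=\sum_{m\in\mathcal M}W_m$ and $W'=\sum_{\{m\,\mid\,D_m>0\}}W_m$. By (11), both $W$ and $1+W'$ have expectation at most $1+\Sigma$, so they are almost surely finite. Put $h=a^2/(\kappa-a)$. For every $m$ we have $h_m\log W_m\le h\log(1+W')$, since either $h_m=0$, or $0<h_m\le h$ and $W_m\le W'$. Substituting $\Delta_m=(2/\theta+h_m)\log W_m$ in (8) therefore gives

$$(1-\theta)\|s-\hat s_m\|^2\le R_m+\rho+\frac2\theta\log W_m+h\log(1+W')\qquad\text{for all }m\in\mathcal M. \tag{12}$$

The left-hand side is nonnegative. Hence, on the event $\{W<+\infty\}$ and for any real $r$, the terms $W_m$ for which $R_m\le r$ are bounded away from zero. They are summable, so there are only finitely many of them, and a minimizer $\hat m$ exists.

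Finally, fix $m$, apply (12) to $\hat m$, and use $R_{\hat m}\le R_m$ and $W_{\hat m}\le W$. The variable $\log W$ is integrable, as it lies between $\Delta_m/\tau_m$ and $W$. By Jensen's inequality,

$$
\begin{aligned}
(1-\theta)\,\mathbb E\left[\|s-\tilde s\|^2\right]&\le\mathbb E[R_m]+\rho+\frac2\theta\,\mathbb E[\log W]+h\,\mathbb E[\log(1+W')]\\
&\le\mathbb E[R_m]+\rho+\left(\frac2\theta+h\right)\log(1+\Sigma).
\end{aligned}
$$

In view of (7), taking the infimum over $m$ gives (5), of which (6) is a special case. □

### 3.2 Proof of Proposition 1

The distribution of $Z$ entered the preceding proof only through its first two moments and through (9), where an upper bound is enough. We obtain this bound by Gaussian linearization, as in Hsu, Kakade and Zhang [11]. Let $G$ be a standard Gaussian vector in $S_m$, independent of $\xi$. For $0\le y<1/2$ and $v$ orthogonal to $S_m$, Tonelli's theorem gives

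$$\mathbb E\left[e^{yV_m+Z(v)}\right]=\mathbb E\left[e^{\langle\sqrt{2y}\,G+v,\ \xi\rangle}\right]\le\mathbb E\left[e^{y\|G\|^2+\|v\|^2/2}\right]=(1-2y)^{-D_m/2}e^{\|v\|^2/2}.$$

Taking $y=a/\tau$ and $v=-2(s-s_m)/\tau$ yields (9) with $\le$ in place of equality. □

### 3.3 Why a common scale is not enough

We justify the claim made in Sect. 1.3, which is not used in the proofs above. Suppose that, for some dimension $D_m\ge1$, inequality (11) holds for all values of $d_m$ and $L_m$ with a fixed $\tau>0$ in place of $\tau_m$. The moment is finite only if $\tau>2a$, so (9) applies. Letting $d_m\to+\infty$ forces $\tau\ge2/\theta$, and letting $L_m\to+\infty$ forces $\tau\le2/\theta$. Then $1-2a/\tau=(1-\theta)^2$, and the case $L_m=0$ requires

$$\kappa\ge-\frac2\theta\log(1-\theta)>2.$$
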